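\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\floor}[1]{\lfloor #1 \rfloor}
\newcommand{\ceil}[1]{\lceil #1 \rceil}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\methodname}{\texttt{Lumberjack}}

\title{A Simple Proof of the Lumberjack Heavy Hitters Theorem\\
through Monotone Stopping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \methodname{} algorithm of Lebeda, Erb, Cebere and Bellet prunes deep
random trees under differential privacy (DP), and its main theorem bounds the
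privacy loss, error and running time of this step. The original proof imports
an exact analysis of sparse histograms and extends it to adaptive queries. We
give an elementary, self-contained proof of the whole theorem with the same
constants. Both directions of the privacy guarantee follow from one inequality
about a stopped Gaussian random walk, with no composition theorem and no
result on sparse histograms. We also show by a two-query example that the
extension to arbitrary adaptive queries is false. Our proof avoids it, so the
theorem stands as stated.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Random decision trees are attractive for learning under differential privacy
\citep{DMNS06} because their splits can be drawn without looking at the data.
To be accurate, however, a tree must be deep where the data is dense and
shallow elsewhere. \methodname{} \citep{LECB26} achieves this by growing $k$
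trees of height $h$ and then privately finding the nodes that hold many
records. A noisy binary search ensures that each record takes part in at most
$m=k(1+\floor{\log_2 h})$ threshold queries. The main theorem of that paper,
its Theorem~6, gives an explicit $(\varepsilon,\delta)$-DP guarantee for the
forest, an error bound for all nodes, and a running time of $O(knh)$ on $n$
records.

The difficult part is privacy. A new record affects a query in one of two
ways: it shifts a Gaussian, or it lifts a count over a cutoff and makes an
impossible answer possible. For queries fixed in advance, \citet{WKZK24}
calculate the worst combination of these effects. They use a characterization
of DP by privacy loss random variables, and treat the addition and the removal
of a record separately in three lemmas. \citet[Lemma~15]{LECB26} then assert
that the same formula holds for any adaptive queries. The existing proof
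therefore consists of that calculation and an adaptivity step, and the
adaptivity step fails in the generality claimed (Appendix~\ref{app:issue}).

\paragraph{Contributions.}
We prove the theorem directly. The key observation is that in a tree,
\emph{larger noise can only increase the number of queries below the cutoff}.
This lets us simulate the entire forest by one Gaussian walk that stops
earlier when its first steps are larger. A short exchange argument shows that
such a walk leaks no more than the worst walk of fixed length, and a Gaussian
integral then gives every term in the formula for $\delta$.

Addition and removal are handled by the same inequality, and we use only
textbook facts about the normal distribution. The running time also needs less
work: viewing the algorithm as a sweep over levels, as \citet{BCXY26} do,
removes the integer labels and range lookups of the original implementation
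argument. To our knowledge, this is the first complete proof of the stated
privacy guarantee.

\section{Preliminaries}
\label{sec:prelim}

\textbf{Problem setup.}
We are given $k$ rooted trees that do not depend on the data, each with its
nodes on levels $0,\dots,h-1$. A dataset $D$ has $n$ records. In each tree, a
record is \emph{contained} in the nodes of one root-to-leaf path. The count
$c(u)$ is the number of records contained in $u$, so counts never increase
down a path. A node is \emph{empty} if its count is zero. We write
\[
  \ell=1+\floor{\log_2 h}=\ceil{\log_2(h+1)},\qquad m=k\ell .
\]
As in \citet{LECB26}, routing a record from a node to its child and sampling a
Gaussian each take constant time.

\medskip\noindent
\textbf{Differential privacy.}
Two datasets are neighbors if one is the other with one record added.

\begin{definition}[$(\varepsilon,\delta)$-Differential Privacy]
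For $\varepsilon\ge0$, an algorithm $\A$ is $(\varepsilon,\delta)$-DP if
$\Pr[\A(D)\in E]\le e^\varepsilon\Pr[\A(D')\in E]+\delta$ for all neighbors
$D,D'$, in either order, and all sets of outputs $E$.
\end{definition}

\noindent
\textbf{Gaussian walks.}
Fix $\sigma>0$. For $\theta\in\{0,1\}$, let $\PP_\theta$ and $\E_\theta$ refer
to independent $X_1,X_2,\ldots\sim\N(\theta,\sigma^2)$. Put
\[
  S_j=X_1+\dots+X_j,\qquad \Lambda_j=\exp\big((S_j-j/2)/\sigma^2\big).
\]
Thus $\Lambda_j$ is the likelihood ratio of $\PP_1$ to $\PP_0$ on the first
$j$ variables, and $\Lambda_0=1$. With $\Phi$ the standard normal distribution
function, define for $j\ge1$ and $t\in\mathbb{R}$
\[
  H_j(t)=\Phi\Big(\frac{\sqrt j}{2\sigma}-\frac{t\sigma}{\sqrt j}\Big)
   -e^t\,\Phi\Big(-\frac{\sqrt j}{2\sigma}-\frac{t\sigma}{\sqrt j}\Big).
\]
The one Gaussian integral that we need is
\begin{equation}\label{eq:gauss}
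  \E_0\min(e^t,\Lambda_j)=\E_0\min(1,e^t\Lambda_j)=1-H_j(t).
\end{equation}
Indeed, the two expectations equal
\[
  \PP_1[\ln\Lambda_j\le t]+e^t\,\PP_0[\ln\Lambda_j>t]
  \quad\text{and}\quad
  \PP_0[\ln\Lambda_j\ge -t]+e^t\,\PP_1[\ln\Lambda_j<-t],
\]
and under $\PP_\theta$ the variable $\ln\Lambda_j$ is normal with mean
$(\theta-\frac12)j/\sigma^2$ and variance $j/\sigma^2$.

\section{Related Work}
\label{sec:related}

\textbf{Private heavy hitters in trees.}
The algorithm and the statement of Theorem~\ref{thm:main} are due to
\citet{LECB26}. So are the halving argument that bounds the number of queries
and the union bound for the error, which we include for completeness.
\citet{BCXY26} obtain a better dependence on $h$ with a different algorithm,
based on a three-outcome test with Laplace noise. We use their level-by-level
description of the search, for which they also give a sparse implementation.
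Like them, we fix all answers off the paths of the added record. Their privacy
theorem does not concern the Gaussian bound studied here.

\medskip\noindent
\textbf{Exact accounting and adaptivity.}
The formula for $\delta$ comes from \citet[Theorem~5.4]{WKZK24}, and $H_j$ is
the privacy curve of the Gaussian mechanism \citep{BW18}. Reading DP as a
lower bound on the errors of a test is standard \citep{WZ10,KOV15}.
\citet{RHLMTL26} and \citet{TKRH26} show that choosing mechanisms adaptively
can cost more privacy than any fixed sequence of the same choices.
Appendix~\ref{app:issue} is an instance of this phenomenon. Our exchange
argument uses single crossing, a classical idea from monotone decision
problems \citep{KR56,MS94}. No result from these papers is assumed below.

\section{A Direct Analysis of the Heavy Hitters Algorithm}
\label{sec:analysis}

We first describe the algorithm, then state three lemmas and derive the
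theorem from them. The lemmas are proved in Appendix~\ref{app:proofs}.

\subsection{Binary Search as a Sweep over Levels}

The algorithm $\A$ of \citet[Algorithms~1 and~2]{LECB26} has a noise scale
$\sigma>0$, a threshold $\tau$ and a gap $\Delta\ge0$. To \emph{query} a node
$u$, it draws a fresh $Z_u\sim\N(0,\sigma^2)$. The answer is $\top$ if
\begin{equation}\label{eq:test}
  c(u)>\tau-\Delta-1\quad\text{and}\quad c(u)+Z_u>\tau,
\end{equation}
and $\bot$ otherwise. After $\top$, the node and its ancestors are marked
\textit{Heavy}. After $\bot$, the node and its descendants are marked
\textit{Light}. Each tree is processed by the following recursion on a subtree
with $r$ levels, starting from $r=h$ and doing nothing when $r=0$.
\begin{enumerate}
\item Query every unmarked node on level $\floor{r/2}$ of the subtree.
\item Recurse, with $r-\floor{r/2}-1$ levels, from each node on the next level
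that is not \textit{Light}.
\item Recurse on the top $\floor{r/2}$ levels.
\end{enumerate}
The output is the marking of the forest. An unmarked node has no
\textit{Light} ancestor and no \textit{Heavy} descendant, so marks never
conflict. Each node is queried at most once, so we may draw all $Z_u$ in
advance.

The calls in step~2 work on disjoint subtrees, and all nodes above their roots
are already \textit{Heavy}. They therefore do not interact and can be run in
lockstep. The skipped subtrees have no unmarked nodes. By induction on $r$,
the recursion is equivalent to the following \emph{sweep}. List the middle
level, then recursively the levels below it, then recursively the levels above
it. Visit the levels in this order, and on each level query every node that is
still unmarked.

\begin{lemma}\label{lem:search}
Whatever answers the queries receive, every node is marked and at most $\ell$
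nodes are queried on any root-to-leaf path.
\end{lemma}

\subsection{Privacy through Monotone Stopping}

\textbf{High-level view of the proof.}
Consider the queries that contain an added record. Those above the cutoff
$\tau-\Delta-1$ read one step of a Gaussian walk, whose mean is $0$ without
the record and $1$ with it. The others always answer $\bot$ without the
record, and with it they answer $\bot$ with probability at least
\[
  p=\Phi(\Delta/\sigma).
\]
If there are $m-T$ queries of the second kind, then at most $T$ steps are
read, and the relevant likelihood ratio is $p^{m-T}\Lambda_T$. The only
obstacle is that $T$ depends on the noise. We show that this dependence is
monotone, and that monotone dependence costs nothing.

\medskip\noindent
\textbf{Technical details.}
The following definition captures the dependence that occurs.

\begin{definition}[Monotone Time]\label{def:time}
A random index $T$ is a \emph{monotone time} if, for some fixed
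$g\in\{0,\dots,m\}$, it takes values in $\{g,\dots,m\}$ and is a function of
$X_1,\dots,X_g$ that is non-increasing in each variable.
\end{definition}

\begin{lemma}\label{lem:simulation}
Let $D'$ be $D$ with a record $x$ added, and condition on the noise at all
nodes that do not contain $x$. There are a monotone time $T$ and a marking
$W$, which on each event $\{T=j\}$ is a function of $X_1,\dots,X_j$, such that
for every set of outputs $E$,
\[
  \Pr[\A(D)\in E]=\PP_0[W\in E],\qquad
  \Pr[\A(D')\in E]\ge\E_1\big[p^{m-T}\one\{W\in E\}\big].
\]
\end{lemma}

\begin{lemma}\label{lem:stopping}
For any monotone time $T$ and any positive constants $a,b_0,\dots,b_m$,
\[
  \E_0\min(a,b_T\Lambda_T)\ \ge\ \min_{0\le j\le m}\E_0\min(a,b_j\Lambda_j).
\]
\end{lemma}

Lemma~\ref{lem:simulation} holds because one answer $\bot$ above the cutoff
ends all queries below the cutoff on that path. For Lemma~\ref{lem:stopping},
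think of an adversary who wants to make the left side small. If continuing the
walk helps at some position, it also helps at every higher position. A
monotone time does the opposite and continues longer from lower positions, so
it gains nothing over a constant.

\begin{theorem}[{stated as Theorem~6 by \citealp{LECB26}}]\label{thm:main}
Let $\gamma(j)=(m-j)\ln p$. The algorithm $\A$ is $(\varepsilon,\delta)$-DP
whenever
\begin{equation}\label{eq:delta}
  \delta\ge\max\Big[\,1-p^m,\ \
  \max_{j\in[m]}\big\{1-p^{m-j}+p^{m-j}H_j(\varepsilon-\gamma(j))\big\},\ \
  \max_{j\in[m]}H_j(\varepsilon+\gamma(j))\Big].
\end{equation}
Suppose that $\tau\ge1+\Delta$. Then, with probability at least $1-\beta$,
every node of count at most $\tau-\alpha$ is \textit{Light} and every node of
count at least $\tau+\alpha$ is \textit{Heavy}, where
\[
  \alpha=\sigma\sqrt{2\ln\big(2kn\ceil{\log_2(h+1)}/\beta\big)}.
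\]
Moreover, the set of \textit{Heavy} nodes can then be computed in time and
space $O(knh)$.
\end{theorem}

\begin{proof}
\emph{Privacy.}
Let $D'$ be $D$ with a record $x$ added. It suffices to show, for every set of
outputs $E$ and both choices
$(a,b)\in\{(1,e^\varepsilon),(e^\varepsilon,1)\}$, that
\begin{equation}\label{eq:goal}
  a\Pr[\A(D)\notin E]+b\Pr[\A(D')\in E]\ge1-\delta .
\end{equation}
The first choice is the DP inequality for $(D,D')$ and $E$. The second is the
DP inequality for $(D',D)$ and the complement of $E$. Since \eqref{eq:goal} is
preserved by averaging, we may condition as in Lemma~\ref{lem:simulation}. The
event $\{T=j,\,W\in E\}$ depends only on $X_1,\dots,X_j$, so on it we can pass
from $\PP_1$ to $\PP_0$ with the factor $\Lambda_j$. The left side of
\eqref{eq:goal} is therefore at least
\begin{align*}
  \E_0\big[a\one\{W\notin E\}+b\,p^{m-T}\Lambda_T\one\{W\in E\}\big]
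  &\ge\E_0\min(a,b\,p^{m-T}\Lambda_T)\\
  &\ge\min_{0\le j\le m}\E_0\min(a,b\,p^{m-j}\Lambda_j),
\end{align*}
where the last step is Lemma~\ref{lem:stopping}. The term $j=0$ is at least
$p^m$. For $j\ge1$, identity \eqref{eq:gauss} evaluates the term, for the two
choices of $(a,b)$, as
\[
  1-H_j(\varepsilon+\gamma(j))
  \qquad\text{and}\qquad
  p^{m-j}\big(1-H_j(\varepsilon-\gamma(j))\big).
\]
Condition \eqref{eq:delta} says exactly that $p^m$ and all these values are at
least $1-\delta$.

\emph{Error.}
As $\tau\ge1+\Delta$, empty nodes answer $\bot$ regardless of their noise.
Every non-empty node lies on one of the $kn$ paths of the records, so at most
$nm$ of them are queried by Lemma~\ref{lem:search}. Let these queries take
their noise in order from a list of $nm$ independent samples. Except with
probability at most $2nm\,e^{-\alpha^2/(2\sigma^2)}=\beta$, all samples are
smaller than $\alpha$ in absolute value. By \eqref{eq:test}, an answer $\top$
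then implies $c(u)>\tau-\alpha$, and an answer $\bot$ implies
$c(u)<\tau+\alpha$. The first inequality passes to ancestors and the second to
descendants, so they hold for all \textit{Heavy} and all \textit{Light} nodes
respectively. The claim follows because every node is marked.

\emph{Time and space.}
A query at an empty node answers $\bot$ and marks only empty nodes, and no
empty node becomes \textit{Heavy}. We can thus omit empty nodes from the
sweep. Routing all records down all trees takes time $O(knh)$ and builds the
at most $knh$ non-empty nodes, with their counts, their parent and child
pointers, and one list per level. The sweep scans each list once. When
propagating a mark, we stop at nodes that already carry it. Each node is then
marked once and each edge is inspected $O(1)$ times.
\end{proof}

\begin{remark}
For a list of queries fixed in advance, $T$ is constant and
Lemma~\ref{lem:stopping} is not needed. The change of measure above then gives
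a derivation in a few lines of the bound of \citet{WKZK24} for the test
\eqref{eq:test}.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

The privacy of \methodname{} rests on two properties of its search: a record
meets few queries, and a negative answer ends the search below that node.
Together they reduce the forest to one Gaussian walk stopped at a monotone
time. The first property alone does not imply \eqref{eq:delta}, so the formula
needs a separate justification in other adaptive algorithms. We leave open the
exact privacy curve of the test \eqref{eq:test} under arbitrary adaptive
queries.

\appendix

\section{Technical Issue with the Extension to Adaptive Queries}
\label{app:issue}

Lemma~15 of \citet{LECB26} states that the test \eqref{eq:test} is
$(\varepsilon,\delta)$-DP under condition \eqref{eq:delta} for \emph{any}
adaptively chosen counting queries, provided each record is counted by at most
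$m$ of them. We give a counterexample. It plays no role in our proof, and it
does not affect the non-adaptive theorem of \citet{WKZK24}.

Take $m=2$, $\sigma=5$, $\Delta=8$ and $\tau=20$, so that the cutoff is $11$
and $p=\Phi(1.6)$. At $\varepsilon=0$, to four decimals, the first term of
\eqref{eq:delta} is $0.1066$, both terms with $j=1$ are $0.1079$, and both
terms with $j=2$ are $0.1125$. By \eqref{eq:gauss}, each $H_j$ is
non-increasing. Hence $(\varepsilon,\delta)=(0.005,0.113)$ satisfies
\eqref{eq:delta}.

Let $D=\{1,\dots,24\}$ and $D'=D\cup\{0\}$. The first query counts the records
that are at most $20$. After $\top$, the second query counts those that are at
most $24$. After $\bot$, it counts those that are at most $11$. The
probability that the second answer is $\top$ equals
\begin{align*}
  \tfrac12\,\Phi(0.8)&<0.3941 &&\text{on } D,\\
  \Phi(0.2)\,\Phi(1)+\Phi(-0.2)\,\Phi(-1.6)&>0.5104 &&\text{on } D'.
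\end{align*}
Since $e^{0.005}\cdot0.3941+0.113<0.5091$, the claimed guarantee fails.

This analyst moves to a smaller count after $\bot$ and to a larger count after
$\top$. A binary search along a path of a tree can do neither.

\section{Proofs of the Lemmas from the Main Body}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
The sweep visits every level, so every node is marked. Fix a path and an
interval of $r$ levels arising in the recursive ordering. Visiting the middle
level makes at most one query on the path. Afterwards, either the path ends
above that level or its node on that level is marked. In both cases the
unmarked nodes of the path lie on only one side of the level, and each side of
the interval has at most $\floor{r/2}$ levels. Starting from $r=h$, halving
reaches $0$ after $\ell$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simulation}]
After the conditioning, each node that does not contain $x$ has a fixed
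answer, the same on $D$ and $D'$. Let $c$ denote counts in $D$. Call a node
containing $x$ \emph{large} if $c(u)>\tau-\Delta-1$, and \emph{small}
otherwise. In each tree, the large nodes are ancestors of the small ones.

\emph{The simulation.}
Run $\A$ with every small node answering $\bot$. At a large node $u$, read an
unused variable $X$ among $X_1,X_2,\dots$, in an order specified below, and
answer $\top$ if and only if $c(u)+X>\tau$. Let $W$ be the output, let $B_i$
be the number of small nodes queried in tree $i$, and set $T=m-\sum_iB_i$.

Under $\PP_0$, this is exactly the run on $D$. On $D'$, a large node answers
as it does under $\PP_1$. A small node answers $\top$ only if
$Z_u>\tau-c(u)-1\ge\Delta$, so it answers $\bot$ with probability at least
$p$. Multiplying over the queries, every sequence of answers of the simulation
occurs on $D'$ with at least $p^{m-T}$ times its probability under $\PP_1$.
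Summing over the sequences with $W\in E$ gives the stated inequality.

\emph{The order of reading.}
Define the \emph{reference run} of tree $i$ by letting all large nodes answer
$\top$ and all small nodes answer $\bot$. This run is deterministic. Let $g_i$
be the number of large nodes it queries, and put $g=\sum_ig_i$. Split
$X_1,\dots,X_g$ into blocks of sizes $g_1,\dots,g_k$. In the simulation, tree
$i$ first reads block $i$ in order. Whenever it needs a further variable, it
takes the first unused one among $X_{g+1},X_{g+2},\dots$.

\emph{Monotonicity.}
In tree $i$, the simulation follows the reference run until a large node first
answers $\bot$, if this ever happens. That moment is determined by block $i$,
and increasing a variable in the block can only postpone it. From that moment
on, all small nodes of the tree are \textit{Light}. So $B_i$ is the number of
small nodes that the reference run queries before that moment, and $T$ is a
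non-increasing function of $X_1,\dots,X_g$.

Finally, let $G_i$ be the number of large nodes that the simulation queries in
tree $i$. Lemma~\ref{lem:search} gives $g_i+B_i\le\ell$ when applied to the
reference run, and $G_i+B_i\le\ell$ when applied to the simulation. The blocks
and the further variables that are read form an initial segment of
$X_1,X_2,\dots$, whose length is
\[
  \sum_i\max(g_i,G_i)\le\sum_i(\ell-B_i)=T .
\]
Hence $g\le T\le m$, and no variable beyond $X_T$ is read.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stopping}]
We use downward induction on the number $g$ in Definition~\ref{def:time}. If
$g=m$ or $g=0$, then $T$ is constant and there is nothing to prove. Otherwise,
for $g\le j\le m$ and $s\in\mathbb{R}$, let
\[
  f_j(s)=\E_0\min\big(a,\ b_j\,e^{(s+X_{g+1}+\dots+X_j-j/2)/\sigma^2}\big).
\]
Then $\E_0\min(a,b_T\Lambda_T)=\E_0f_T(S_g)$, and the same holds for any index
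in $\{g,\dots,m\}$ determined by $X_1,\dots,X_g$. These functions have the
single-crossing property
\begin{equation}\label{eq:cross}
  f_j(s)\le f_g(s)\ \text{ and }\ s'\ge s
  \quad\Longrightarrow\quad f_j(s')\le f_g(s').
\end{equation}
Indeed, with $\lambda=e^{(s'-s)/\sigma^2}\ge1$,
\[
  f_j(s')\le\min\big(a,\lambda f_j(s)\big)
  \le\min\big(a,\lambda f_g(s)\big)=f_g(s').
\]

The Gaussian vector $(X_i-S_g/g)_{i\le g}$ is uncorrelated with $S_g$, and
hence independent of it. Once this vector is fixed, $T$ is a non-increasing
function of $S_g$. By averaging, it suffices to treat $T=t(S_g)$ for a
non-increasing $t\colon\mathbb{R}\to\{g,\dots,m\}$.

If $f_{t(s)}(s)\ge f_g(s)$ for all $s$, the claim holds with $j=g$. Otherwise,
among the points $s$ with $f_{t(s)}(s)<f_g(s)$, choose $s_0$ so that
$J=t(s_0)$ is smallest. Clearly $J>g$. Any $s$ with $t(s)<J$ satisfies
$s>s_0$, and so
\[
  f_J(s)\le f_g(s)\le f_{t(s)}(s),
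\]
first by \eqref{eq:cross} and then by the minimality of $J$. Replacing $T$ by
$\max(T,J)$ therefore does not increase $\E_0f_T(S_g)$. The new index is at
least $g+1$ and is a non-increasing function of $X_1,\dots,X_{g+1}$, so the
induction hypothesis applies to it.
\end{proof}

\end{document}
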